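\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\init}{\operatorname{in}}

\begin{document}

\title{\Large\bf The Best and the Worst Hidden Factor\\ of a Kronecker Product Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
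A Kronecker product model is specified by a visible and a hidden matrix of sufficient statistics. We ask which hidden matrix of a given rank $b$ produces the model of largest dimension. One choice turns out to be optimal for all visible matrices at once, namely $b$ independent binary units without visible biases. The dimension of this model is the largest number of visible columns that can be covered by $b$ linearly independent sets, capped at the dimension of the probability simplex. Consequently, on any visible exponential family, a restricted Boltzmann machine with visible biases is at most one hidden unit short of optimal, and this is sharp. Among hidden matrices with a constant row, the optimum is attained by independent units with three incommensurable states. At the other extreme, the mixture model always has the smallest dimension, which answers a question of Mont\'ufar and Morton.

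\smallskip\noindent{\small{\em Keywords\/}: expected dimension, matroid union, restricted Boltzmann machine, Hadamard product, secant variety, logarithmic Gauss map}

\smallskip\noindent{\small{\em MSC2020\/}: 62R01, 14N07, 05B35}
\end{abstract}

\section{Introduction}

A fixed number of parameters can be spent on hidden variables in many ways. One may use a single variable with many states, many independent binary variables, or a few variables that interact. The Kronecker product models of Mont\'ufar and Morton~\cite{MM} put these options on a common footing. The model $\Mcal_{A\otimes B}$ is the visible marginal of the exponential family with sufficient statistics $A\otimes B$, where $A$ describes the visible states and $B$ the hidden states. The number of parameters depends on $B$ only through its rank, but the dimension of the model depends on $B$ in a finer way.

Most work on this dimension fixes both factors and tests whether the parameter count is attained. Draisma's tropical method~\cite{Draisma} gives sufficient conditions in terms of error correcting codes~\cite{CMS,MMdiscrete,MM}. A second method compares the model with a mixture model. In~\cite{MM} it is combined with the classification of defective secant varieties of $(\mathbb{P}^1)^n$~\cite{CGG} to show that binary restricted Boltzmann machines have the expected dimension. Antolini, Mont\'ufar and Oneto~\cite{AMO} extended the comparison to Hadamard products of secant varieties of arbitrary toric varieties. The resulting bounds are only as good as our knowledge of the secant varieties, whose dimensions are unknown in general and can be far below the parameter count.

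Mont\'ufar and Morton ask for which $B$ the mixture model provides a lower bound. We are interested in the opposite question, which does not seem to have been raised: \emph{which hidden factor of rank $b$ gives the largest dimension, and does the answer depend on the visible factor?} We show that it does not. Let $I_b$ be the identity matrix, and let $Q_b$ be the matrix whose columns are the vectors of $\{0,1\}^b$. For every visible factor $A$ with $N$ distinct columns and every $B$ of rank $b$, we prove
\begin{equation}\label{eq:main}
\dim(\Mcal_{A\otimes I_b})\;\leq\;\dim(\Mcal_{A\otimes B})\;\leq\;\dim(\Mcal_{A\otimes Q_b})\;=\;\min\{\rho_b,\,N-1\}.
\end{equation}
Here $\rho_b$ is the largest number of columns of $A$ that can be covered by $b$ linearly independent sets. No genericity, rationality or symmetry is required of $A$, and $b$ is arbitrary. The main point is the equality on the right. It gives an exact combinatorial formula in a generality where none is known for mixtures.

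The proof has two ingredients. The first is a principle from the geometry of abelian varieties and tori: a sum of subvarieties has the expected dimension modulo its stabilizer. For independent hidden units, it says that the entire rank deficit of the Jacobian is accounted for by one linear space that does not depend on the parameters. The second ingredient is a degeneration of that space to a coordinate subspace. This produces a set of visible states that is too large for its rank, which is precisely the obstruction in the matroid union theorem. The order of the two steps matters. Applied directly to the model, the degeneration would only return a mixture model, along with its defects.

\medskip

Section~\ref{sec:jacobian} sets up the Jacobian and the matroid upper bound. Section~\ref{sec:mixtures} proves the first inequality in~\eqref{eq:main}. Section~\ref{sec:forms} contains the lemma on logarithmic forms, which Section~\ref{sec:independent} uses to compute the dimension of a class of Hadamard products containing $\Mcal_{A\otimes Q_b}$. Section~\ref{sec:biases} adds visible biases. There we show that restricted Boltzmann machines are within one unit of the optimum, and that they have the expected dimension over $k$-interaction models on $n\geq 2k+1$ variables with a common alphabet. Section~\ref{sec:ternary} determines the optimum among hidden factors with a constant row. Section~\ref{sec:conclusion} lists what remains open, and the Appendix gives examples for sharpness.

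\section{Hidden Factors and Their Matroids}
\label{sec:jacobian}

In this section we express the dimension as the rank of a Khatri-Rao product, bound it from above, and introduce coordinates in which the Jacobian is rational.

Throughout, $A=(A_x)_x\in\R^{a\times\Xcal}$ has rank $a$ and $N=|\Xcal|$ distinct columns, and its row span $V$ contains the constant vector $\one$. Repeating a column of $A$ would not change any of the dimensions below. For $S\subseteq\Xcal$ we write $A_S$ for the submatrix with columns in $S$. If $S$ is non-empty, $A_S$ satisfies the same assumptions once redundant rows are deleted. A semicolon denotes stacking of matrices.

\begin{definition}
For $B=(B_y)_y\in\R^{b\times\Ycal}$ let $Z_B(u)=\sum_y\exp\langle u,B_y\rangle$. The Kronecker product model $\Mcal_{A\otimes B}$ consists of the probability distributions
\begin{equation*}
p_\Theta(x)\propto Z_B(\Theta A_x),\quad x\in\Xcal,\qquad \Theta\in\R^{b\times a}.
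\end{equation*}
We call $B$ \emph{homogeneous} if its row span contains $\one$.
\end{definition}

This is Definition~7 of~\cite{MM}. That paper goes on to assume that $B$ is homogeneous, which means that the model has visible biases. We will solve the extremal problem both with and without this assumption. The model depends only on the row span of $B$, so we may take $b=\rank(B)$.

The Jacobian of $\Theta\mapsto(\log Z_B(\Theta A_x))_x$ is
\begin{equation*}
J_B(\Theta)=\big(A_x\otimes\nabla\log Z_B(\Theta A_x)\big)_x .
\end{equation*}
The logarithm identifies the open probability simplex with $\R^\Xcal/\R\one$, and hence
\begin{equation}\label{eq:dim}
\dim(\Mcal_{A\otimes B})=\max_\Theta\rank(\one;J_B(\Theta))-1 .
\end{equation}

\begin{definition}
For $S\subseteq\Xcal$, let $r_B(S)$ be the maximum over $\Theta$ of the rank of the columns of $J_B(\Theta)$ indexed by $S$.
\end{definition}

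By analyticity, a generic $\Theta$ attains all these maxima simultaneously. Thus $r_B$ is the rank function of a matroid on $\Xcal$. If $B$ is homogeneous, the row span of $J_B(\Theta)$ contains $V$, and $\dim(\Mcal_{A\otimes B})=r_B(\Xcal)-1$.

Let $\rho_b(S)$ be the largest size of a subset of $S$ that is a union of $b$ sets, each indexing linearly independent columns of $A$. We abbreviate $\rho_b=\rho_b(\Xcal)$. The matroid union theorem of Edmonds and Nash-Williams~\cite[Chapter~42]{Schrijver} states that
\begin{equation}\label{eq:union}
\rho_b(S)=\min_{S'\subseteq S}\big\{|S\setminus S'|+b\rank(A_{S'})\big\}.
\end{equation}

\begin{proposition}\label{prop:upper}
If $B$ has rank $b$, then $\dim(\Mcal_{A\otimes B})\leq\min\{\rho_b,N-1\}$. If $B$ is also homogeneous, then $\dim(\Mcal_{A\otimes B})\leq\rho_b-1$.
\end{proposition}

\begin{proof}
The columns of $J_B$ indexed by $S'$ lie in $\operatorname{span}\{A_x\colon x\in S'\}\otimes\R^b$. So $r_B(\Xcal)\leq\rho_b$ by~\eqref{eq:union}, and both claims follow from~\eqref{eq:dim}.
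\end{proof}

Independent hidden variables are described by the product $B=B^1\times\cdots\times B^m$, the matrix with columns $(B^1_{y_1};\ldots;B^m_{y_m})$. In this case $Z_B$ factorizes, and up to the order of the rows $J_B=(J_{B^1};\ldots;J_{B^m})$, with separate parameters in each block.

Since $A$ and $B^j$ may have irrational entries, the blocks are not algebraic in any obvious coordinates. We make them so as follows. The vectors $A_x\otimes B^j_y$ generate a free abelian group, of rank $n_j$ say. Let $P_j$ be a matrix whose columns are a basis of this group, and write $A_x\otimes B^j_y=P_j\nu_j(x,y)$ with $\nu_j(x,y)\in\Z^{n_j}$. For $t\in(\C^*)^{n_j}$ put
\begin{equation}\label{eq:coords}
z^j_x(t)=\sum_y t^{\nu_j(x,y)},\qquad
g^j_x(t)=\frac{1}{z^j_x(t)}\sum_y t^{\nu_j(x,y)}\,\nu_j(x,y).
\end{equation}
Let $T_j\subseteq(\C^*)^{n_j}$ be the dense open set on which no $z^j_x$ vanishes. Note that $g^j_x$ is the coefficient vector of $d\log z^j_x$ in the basis formed by the logarithmic differentials of the coordinates.

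\begin{proposition}\label{prop:algebraic}
Let $W$ be a constant matrix with columns indexed by $\Xcal$. The maximum rank of $(W;J_B(\Theta))$ equals the maximum rank of
\begin{equation*}
\big(W;\,(P_1g^1_x(t_1))_x;\,\ldots;\,(P_mg^m_x(t_m))_x\big),\qquad (t_1,\ldots,t_m)\in T_1\times\cdots\times T_m .
\end{equation*}
\end{proposition}

\begin{proof}
The two matrices agree at $t_j=\exp(P_j^\top\theta_j)$, where $\theta_j$ is the vectorized parameter of the $j$-th block. The vectors $P_j\nu$, $\nu\in\Z^{n_j}$, are distinct, so the functions $\theta_j\mapsto\exp\langle\theta_j,P_j\nu\rangle$ are linearly independent. Hence no non-zero Laurent polynomial vanishes at all these points $t_j$. They are therefore Zariski dense, and the maximum rank is attained among them.
\end{proof}

\section{Mixture Models Are the Smallest}
\label{sec:mixtures}

The model $\Mcal_{A\otimes I_b}$ consists of the mixtures of $b$ distributions from the exponential family of $A$. Its Jacobian is a limit of rescaled Jacobians of any other hidden factor of rank $b$.

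\begin{theorem}\label{thm:mixture}
For every $B$ of rank $b$ we have $r_B\geq r_{I_b}$ and $\dim(\Mcal_{A\otimes B})\geq\dim(\Mcal_{A\otimes I_b})$.
\end{theorem}

\begin{proof}
Choose a linear form $c$ that takes distinct values on distinct columns of $B$. Go through the columns in increasing order of $c$, and keep those that are not in the span of the earlier ones. After a change of basis, the columns kept are the unit vectors $e_1,\ldots,e_b$. Every column with a smaller value than $e_i$ lies in the span of the other unit vectors. Hence every column $B_y\neq e_i$ with non-zero $i$-th entry satisfies $\langle c,B_y\rangle>c_i$. If $e_i$ occurs $k_i\geq1$ times as a column, it follows that
\begin{equation*}
\lim_{\tau\to\infty}e^{\tau c_i}\,\partial_iZ_B(u-\tau c)=k_ie^{u_i}=k_i\,\partial_iZ_{I_b}(u).
\end{equation*}
Given $\Theta$, there is a $\Theta_\tau$ with $\Theta_\tau A_x=\Theta A_x-\tau c$ for all $x$, because $\one\in V$. After multiplying its rows and columns by non-zero scalars, $J_B(\Theta_\tau)$ converges to $J_{I_b}(\Theta)$. Lower semicontinuity of the rank gives $r_B\geq r_{I_b}$. Finally, $\dim(\Mcal_{A\otimes B})\geq r_B(\Xcal)-1$, with equality for $I_b$.
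\end{proof}

This answers the question in Section~9 of~\cite{MM}: the mixture bound holds for every hidden factor. The case of binary hidden units is~\cite[Lemma~25]{MM}, and that of independent units with more states is treated in~\cite[Section~4]{AMO}. Our proof uses the limit of~\cite{MM}, with a greedy basis in place of the neighbors of a vertex of the cube.

\section{Sums of Logarithmic Forms}
\label{sec:forms}

In characteristic zero, subvarieties of a simple abelian variety have sums of the expected dimension. This goes back to Barth and Prasad; see~\cite{Debarre,DM} for the history and for extensions. It is closely tied to the behavior of the Gauss map, which Abramovich~\cite{Abramovich} studied for semiabelian varieties. We need a version of this principle for forms with arbitrary complex coefficients, and we include a proof. The idea is taken from that literature, and the use of residues from Ax~\cite{Ax}.

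\begin{definition}
A \emph{logarithmic form} on a smooth irreducible complex variety is a one-form $\sum_ic_i\,d\log h_i$, where $c_i\in\C$ and the $h_i$ are regular functions without zeros.
\end{definition}

\begin{lemma}\label{lem:residue}
Let $h_1,\ldots,h_n$ be regular functions without zeros on a smooth irreducible variety $\Gamma$. The space of all $c\in\C^n$ with $\sum_ic_i\,d\log h_i=0$ is spanned by integer vectors.
\end{lemma}

\begin{proof}
Take a normal projective variety birational to $\Gamma$. If the form vanishes, then so does its residue $\sum_ic_i\operatorname{ord}_D(h_i)$ along each prime divisor $D$. The solution space of these linear equations is spanned by integer vectors. For an integer solution $c$, the function $\prod_ih_i^{c_i}$ has no zeros or poles. It is thus constant, and the form vanishes.
\end{proof}

Let $T_1,\ldots,T_m$ be smooth irreducible complex varieties, let $E$ be a finite-dimensional complex vector space, and let $\eta_j$ be a linear map from $E$ to the logarithmic forms on $T_j$. For $t\in T=T_1\times\cdots\times T_m$ put
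\begin{equation*}
\Omega(t)=\{\omega\in E\colon \eta_j(\omega)\text{ vanishes at }t_j\text{ for all }j\}.
\end{equation*}
For a subspace $U\subseteq E$, let $e_j(U)$ be the maximum over $t_j\in T_j$ of the rank of the map that sends $\omega\in U$ to the covector $\eta_j(\omega)_{t_j}$. Clearly $\dim\Omega(t)\geq\dim U-\sum_je_j(U)$ for every $U$. The next lemma says that one of these bounds is tight.

\begin{lemma}\label{lem:split}
There is a subspace $U\subseteq E$ with
\begin{equation*}
\min_{t\in T}\dim\Omega(t)=\dim U-\sum_{j=1}^me_j(U).
\end{equation*}
\end{lemma}

\begin{proof}
Call the minimum $\delta$, and regard $\eta=\sum_j\eta_j$ as a map to the logarithmic forms on $T$. On a dense open set, $\gamma\colon t\mapsto\Omega(t)$ is a morphism to the Grassmannian of $\delta$-planes in $E$. Restrict $\gamma$ to the dense open subset $T'$ where its differential has maximum rank. The fibers are then smooth, with tangent spaces $\ker d\gamma$. Let $\Gamma_t$ be the irreducible component through $t$ of the fiber through $t$.

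We first observe that the fibers split. The fiber through $t$ consists of the $s\in T'$ with $\Omega(t)\subseteq\Omega(s)$. This is a separate condition on each $s_j$. So the map $s\mapsto(t_1,\ldots,s_j,\ldots,t_m)$ sends a neighborhood of $t$ in the fiber into the fiber. Differentiating, we find that $\ker d\gamma_t$ is preserved by the coordinate projections. It is therefore the direct sum of its intersections with the tangent spaces of the factors $T_j$.

Next we choose $U$. Let $U_t$ be the space of $\omega\in E$ for which $\eta(\omega)$ pulls back to zero on $\Gamma_t$. It contains $\Omega(t)$. We can write $\eta(\omega)=\sum_ic_i(\omega)\,d\log h_i$ with fixed linear forms $c_i$ and finitely many fixed functions $h_i$. By Lemma~\ref{lem:residue}, only countably many spaces occur as $U_t$. An irreducible complex variety is not a countable union of proper closed subsets. Hence there is a space $U$ with $U_t=U$ on a Zariski dense set of points $t$. By density, $\Omega(s)\subseteq U$ for all $s\in T'$. Fix a point $t\in T'$ with $U_t=U$ at which all the ranks $e_j(U)$ are attained.

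The forms $\eta(\omega)$, $\omega\in U$, are closed. Their primitives define a holomorphic map $\Phi$ from a neighborhood of $t$ to the dual space $U^*$. The image of $d\Phi_s$ is the annihilator of $\Omega(s)$, so $\Phi$ has constant rank $\dim U-\delta$. Near $t$ it is thus a submersion onto a submanifold, and $\Omega(s)$ is the conormal space of that submanifold at $\Phi(s)$. In particular $\gamma$ is constant on the local fibers of $\Phi$, and $\ker d\Phi_t\subseteq\ker d\gamma_t$. The reverse inclusion holds because $U=U_t$.

So $\ker d\Phi_t$ splits along the factors. The rank of $d\Phi_t$ is therefore the sum of the ranks of its restrictions to the factors, that is, $\dim U-\delta=\sum_je_j(U)$.
\end{proof}

The countability step is where logarithms are needed. The Jacobian of a mixture model is built in the same way from the differentials of monomials. Linear relations among those can vary continuously, and the lemma fails for them.

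\section{Independent Binary Units Are the Largest}
\label{sec:independent}

We now consider independent hidden variables that can each be switched off.

\begin{definition}\label{def:switched}
Let $C^1,\ldots,C^m$ be homogeneous matrices, and let $B^j$ be $C^j$ with a zero column appended. The \emph{switched product} of the $C^j$ is $B=B^1\times\cdots\times B^m$. Its model consists of the distributions
\begin{equation*}
p(x)\propto\prod_{j=1}^m\big(1+Z_{C^j}(\Theta^jA_x)\big).
\end{equation*}
For $S\subseteq\Xcal$ we put $\rho(S)=\min_{S'\subseteq S}\{|S\setminus S'|+\sum_jr_{C^j}(S')\}$.
\end{definition}

The function $\rho$ is the rank function of the union of the matroids $r_{C^j}$. If every $C^j$ is the $1\times1$ matrix $(1)$, then $B=Q_m$ and $\rho$ is the function in~\eqref{eq:union} with $b=m$. Taking $C^j=I_{k}$ gives a hidden unit with $k+1$ states.

Fix a vector $w\in V$ with positive and distinct entries. It exists because the columns of $A$ are distinct and $\one\in V$. The \emph{initial state} of a non-zero $\omega\in\C^\Xcal$ is the element $x$ of its support with the smallest $w_x$. For a subspace $U\subseteq\C^\Xcal$, let $\init(U)$ be the set of initial states of its non-zero vectors. By Gaussian elimination, $|\init(U)|=\dim U$. Kernels below are taken over $\C$.

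\begin{lemma}\label{lem:key}
Let $B$ be a switched product, let $W$ be any real matrix with columns indexed by $\Xcal$, and let $R=\init(\ker W)$. Then
\begin{equation*}
\max_\Theta\rank(W;J_B(\Theta))\geq\rank(W)+\rho(R).
\end{equation*}
\end{lemma}

\begin{proof}
We use the coordinates~\eqref{eq:coords}. Let $E=\ker W\oplus\ker P_1\oplus\cdots\oplus\ker P_m$. Let $\eta_j$ send $(\omega,\lambda_1,\ldots,\lambda_m)\in E$ to the logarithmic form on $T_j$ with coefficient vector
\begin{equation}\label{eq:covector}
\lambda_j+\sum_x\omega_x\,g^j_x(t_j).
\end{equation}
For given $\omega$, some $\lambda_j\in\ker P_j$ makes this vector zero if and only if $\sum_x\omega_xP_jg^j_x(t_j)=0$, and then $\lambda_j$ is unique. So $\Omega(t)$ is isomorphic to the kernel of the matrix in Proposition~\ref{prop:algebraic}. Write $N-\delta$ for the maximum rank in the statement. Lemma~\ref{lem:split} provides $U\subseteq E$ with
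\begin{equation}\label{eq:delta}
\delta=\dim U-\sum_je_j(U).
\end{equation}
Let $L_j$ be the projection of $U$ to $\ker P_j$. Let $U_0\subseteq\ker W$ consist of the elements of $U$ with all $\lambda_j=0$, and let $S=\init(U_0)\subseteq R$. Then
\begin{equation}\label{eq:size}
\dim U\leq|S|+\sum_j\dim L_j .
\end{equation}
We claim that, for each $j$,
\begin{equation}\label{eq:claim}
e_j(U)\geq\dim L_j+r_{C^j}(S).
\end{equation}

To see this, take a generic parameter $\Theta$ for $C^j$. Choose vectors $c$ and $\vartheta$ with $\langle c,C^j_y\rangle=1$ for all $y$ and $\langle\vartheta,A_x\rangle=w_x$ for all $x$. Let $t_j(\tau)\in T_j$ be the point corresponding to $\Theta-\tau c\vartheta^\top$. In~\eqref{eq:coords} the zero column contributes $1$ to $z^j_x$ and nothing to the numerator of $g^j_x$. Every other term carries a factor $e^{-\tau w_x}$. As $\tau\to\infty$ we get
\begin{equation*}
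e^{\tau w_x}g^j_x(t_j(\tau))\longrightarrow\xi_x:=\sum_y e^{\langle\Theta A_x,C^j_y\rangle}\nu_j(x,y).
\end{equation*}
Here $P_j\xi_x=A_x\otimes\nabla Z_{C^j}(\Theta A_x)$ is a positive multiple of column $x$ of $J_{C^j}(\Theta)$.

Pick elements of $U$ whose components $\lambda_j$ form a basis of $L_j$. Since $w$ is positive, their vectors~\eqref{eq:covector} converge to this basis. For each $x\in S$, pick also an $\omega\in U_0$ with initial state $x$ and $\omega_x=1$. Its vector~\eqref{eq:covector}, multiplied by $e^{\tau w_x}$, converges to $\xi_x$. By lower semicontinuity, $e_j(U)$ is at least the dimension of $L_j+\operatorname{span}\{\xi_x\colon x\in S\}$. On this space $P_j$ has rank $r_{C^j}(S)$, and its kernel contains $L_j$. This proves~\eqref{eq:claim}.

Combining~\eqref{eq:delta}, \eqref{eq:size} and~\eqref{eq:claim} gives
\begin{equation*}
\delta\leq|S|-\sum_jr_{C^j}(S)\leq|R|-\rho(R).
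\end{equation*}
The lemma follows, since $|R|=N-\rank(W)$.
\end{proof}

\begin{theorem}\label{thm:switched}
For every visible factor $A$ and every switched product $B$, we have $r_B=\rho$ and
\begin{equation*}
\dim(\Mcal_{A\otimes B})=\min\{\rho(\Xcal),\,N-1\}.
\end{equation*}
\end{theorem}

\begin{proof}
The columns of $J_{B^j}$ are positive multiples of those of $J_{C^j}$. Hence $r_B(S')\leq\sum_jr_{C^j}(S')$ for all $S'$, and so $r_B\leq\rho$. Lemma~\ref{lem:key}, applied to $A_S$ with $W=0$, gives $r_B(S)\geq\rho(S)$.

If $\rho(\Xcal)=N$, the dimension is $N-1$ by~\eqref{eq:dim}. Otherwise the matroid $r_B$ has a circuit $S$. Apply Lemma~\ref{lem:key} to $A_S$ with $W=\one$. The set $R$ is $S$ with one element removed, so $\rho(R)=|S|-1$. For generic $\Theta$, the columns $S$ thus have rank $|S|$ in $(\one;J_B(\Theta))$ and rank $|S|-1$ in $J_B(\Theta)$. Hence $\one$ is not in the row span of $J_B(\Theta)$, and~\eqref{eq:dim} gives the dimension $\rho(\Xcal)$.
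\end{proof}

Together with Proposition~\ref{prop:upper} and Theorem~\ref{thm:mixture}, the case $B=Q_b$ answers our question.

\begin{corollary}\label{cor:main}
For every visible factor $A$ and every hidden factor $B$ of rank $b$,
\begin{equation*}
\dim(\Mcal_{A\otimes I_b})\leq\dim(\Mcal_{A\otimes B})\leq\dim(\Mcal_{A\otimes Q_b})=\min\{\rho_b,\,N-1\}.
\end{equation*}
\end{corollary}

The formula simplifies for hierarchical models. Recall that these have $\Xcal=\Xcal_1\times\cdots\times\Xcal_n$, with $V$ spanned by the functions of $(x_i)_{i\in\lambda}$, where $\lambda$ runs over a simplicial complex.

\begin{corollary}\label{cor:hierarchical}
Let $A$ define an arbitrary hierarchical model, and let $B$ be the switched product of $C^1,\ldots,C^m$. Then
\begin{equation*}
\dim(\Mcal_{A\otimes B})=\min\Big\{\sum_j\big(\dim(\Mcal_{A\otimes C^j})+1\big),\;N-1\Big\}.
\end{equation*}
In particular, $\Mcal_{A\otimes Q_m}$ has the expected dimension $\min\{am,N-1\}$ for all $m$.
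\end{corollary}

\begin{proof}
Relabeling the states of the individual variables is a transitive group action on $\Xcal$. It preserves $V$, and hence each $r_{C^j}$. A random translate of a basis of this matroid meets $S$ in $r_{C^j}(\Xcal)|S|/N$ elements on average, so $r_{C^j}(S)\geq r_{C^j}(\Xcal)|S|/N$. The minimum defining $\rho(\Xcal)$ is therefore attained at $\emptyset$ or at $\Xcal$.
\end{proof}

Mohammadi, Sidman and Theran~\cite{MST} showed that the algebraic matroid of a join of cones is bounded by the union of the matroids of the summands, and that the bound can be strict for toric varieties. Theorem~\ref{thm:switched} says that for Kronecker product models the bound becomes an equality when the sum $\sum_jf_j$ is replaced by $\prod_j(1+f_j)$. The matrix $J_{Q_m}$ is also the Jacobian of a two-layer softplus network, with unit output weights, on the data set $A$. Madden and Thrampoulidis~\cite{MT} computed ranks of such Jacobians for generic data. For this activation, the identity $r_{Q_m}=\rho_m$ gives the rank on every data set.

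\section{Visible Biases}
\label{sec:biases}

Let $\bar Q_m=(\one;Q_m)$, a homogeneous matrix of rank $m+1$. The model $\Mcal_{A\otimes\bar Q_m}$ is the restricted Boltzmann machine with visible factor $A$ and $m\geq1$ binary hidden units. Its Jacobian is $(A;J_{Q_m})$.

\begin{theorem}\label{thm:biases}
For every visible factor $A$ the following hold.
\begin{itemize}
\item We have $\min\{\rho_m,N-1\}\leq\dim(\Mcal_{A\otimes\bar Q_m})\leq\rho_{m+1}-1$. In particular, no hidden factor of rank $m$ gives a larger dimension than $\bar Q_m$.
\item Let $\beta=\max_{S\neq\emptyset}\lceil|S|/\rank(A_S)\rceil$. The least number of hidden units that gives a full-dimensional model is $\beta-1$ or $\beta$.
\item For every choice of $w$, we have $\dim(\Mcal_{A\otimes\bar Q_m})\geq a-1+\rho_m(\init(\ker A))$.
\end{itemize}
\end{theorem}

\begin{proof}
The model contains $\Mcal_{A\otimes Q_m}$, so the first item follows from Corollary~\ref{cor:main} and Proposition~\ref{prop:upper}. By~\eqref{eq:union}, $\rho_b=N$ exactly when $b\geq\beta$, which gives the second. The third is Lemma~\ref{lem:key} with $W=A$.
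\end{proof}

Example~\ref{ex:tables} shows that the additional unit can be necessary, for every $\beta\geq2$. The third item often shows that it is not. We carry this out for the $k$-interaction model on $\Xcal=\{0,\ldots,q-1\}^n$, where $q\geq2$, $1\leq k\leq n$, and $V$ is spanned by the functions of at most $k$ coordinates. Put
\begin{align*}
K&=\{x\colon x_i\neq0\text{ for at most $k$ indices }i\},\\
R&=\{x\colon x_i\neq q-1\text{ for at least $k+1$ indices }i\}.
\end{align*}
The columns $A_K$ form a basis~\cite[Lemma~12]{MM}, so $|K|=a$ and $|R|=N-a$. Both $K$ and $R$ are down-sets in the coordinatewise order. The next lemma uses the familiar reduction of rank bounds to down-sets by standard monomials; compare~\cite{KS} for related bounds when $q=2$.

\begin{lemma}\label{lem:dense}
If $n\geq2k+1$, then $\rank(A_S)\geq a|S|/|R|$ for all $S\subseteq R$.
\end{lemma}

\begin{proof}
Fix a graded monomial order. Let $D\subseteq\Z_{\geq0}^n$ consist of those $\nu$ for which the function $x^\nu$ on $S$ is not a linear combination of smaller monomials. Then $D$ is a down-set and $|D|=|S|$. For $\nu\notin R$, the polynomial $\prod_i\prod_{0\leq c<\nu_i}(x_i-c)$ has leading term $x^\nu$ and vanishes on the down-set $R$. Hence $D\subseteq R$. The monomials with $\nu\in K$ lie in $V$, so $\rank(A_S)\geq|D\cap K|$.

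Let $X_\ell$ be the set of states with exactly $\ell$ coordinates equal to $q-1$. Let $d_\ell$ and $\kappa_\ell$ be the fractions of $X_\ell$ lying in $D$ and in $K$. Take a uniform element of $X_\ell$ and raise one of its other coordinates, chosen uniformly, to $q-1$. The result is uniform in $X_{\ell+1}$. As $D$ and $K$ are down-sets, both $d_\ell$ and $\kappa_\ell$ are non-increasing in $\ell$.

Fixing the positions of the entries $q-1$ divides $X_\ell$ into boxes $\{0,\ldots,q-2\}^{n-\ell}$, and $K$ occupies the fraction $\kappa_\ell$ of each. By Harris' inequality~\cite{Harris}, two down-sets in a product of chains are non-negatively correlated under the uniform measure. Thus $|D\cap K\cap X_\ell|\geq d_\ell\kappa_\ell|X_\ell|$. The set $R$ is the union of the $X_\ell$ with $\ell<n-k$, and Chebyshev's sum inequality gives
\begin{equation*}
\frac{|D\cap K|}{|R|}\geq\sum_{\ell<n-k}\frac{|X_\ell|}{|R|}\,d_\ell\kappa_\ell\geq\frac{|D|}{|R|}\cdot\frac{|K\cap R|}{|R|}.
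\end{equation*}
Finally, $K\subseteq R$ because $n\geq2k+1$.
\end{proof}

\begin{corollary}\label{cor:interaction}
Let $A$ define the $k$-interaction model on $\{0,\ldots,q-1\}^n$. If $n\geq2k+1$ or $q=2$, then for every $m$
\begin{equation*}
\dim(\Mcal_{A\otimes\bar Q_m})=\min\Big\{q^n,\;(m+1)\sum_{i=0}^k\binom ni(q-1)^i\Big\}-1 .
\end{equation*}
\end{corollary}

\begin{proof}
The right side is an upper bound by counting parameters. Take $w_x=1+\sum_iq^ix_i$. Given $x\in R$, choose $k+1$ coordinates different from $q-1$, and raise each subset of them to $q-1$. The alternating sum of these $2^{k+1}$ states lies in $\ker A$ and has initial state $x$. Comparing cardinalities, $\init(\ker A)=R$.

If $n\geq2k+1$, then Lemma~\ref{lem:dense} and~\eqref{eq:union} give $\rho_m(R)=\min\{N-a,ma\}$. If $q=2$ and $n\leq2k$, then $R\subseteq K$, and so $\rho_m(R)=N-a$. In both cases the third item of Theorem~\ref{thm:biases} gives the lower bound.
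\end{proof}

The case $q=2$, $k=1$ is the theorem that binary restricted Boltzmann machines are not defective~\cite[Corollary~26]{MM}. The present argument does not use~\cite{CGG}, and it needs no separate treatment of $(n,m)=(4,2)$. For $k\geq2$, the result~\cite[Theorem~24]{MM} requires a packing or a covering of $\Xcal$ by $m+1$ Hamming balls. Corollary~\ref{cor:interaction} has no condition on $m$.

\section{Hidden Units with Three States}
\label{sec:ternary}

It remains to find the exact optimum among homogeneous hidden factors. Fix an irrational real number $\alpha$, and let $H_m$ be the matrix with columns $(1;y)$, $y\in\{0,1,\alpha\}^m$. It is homogeneous of rank $m+1$. We will make the Jacobian of each unit have poles on a prescribed basis and nowhere else.

\begin{lemma}\label{lem:poles}
Let $A_K$ be a basis of the columns of $A$. There is a homomorphism $\chi$ from the group generated by the vectors $A_x$ and $\alpha A_x$ to $\C^*$ such that
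\begin{equation*}
z_x=1+\chi(A_x)+\chi(\alpha A_x)
\end{equation*}
vanishes exactly for $x\in K$, and $f_x=\chi(A_x)+\alpha\chi(\alpha A_x)$ is non-zero for all $x\in K$.
\end{lemma}

\begin{proof}
Choose coordinates in which $A_K$ is the identity matrix. Since $\one\in V$, every column of $A$ has sum one. The columns are distinct, so each column outside $K$ has at least two non-zero entries.

Let $G\subseteq\R$ be the $\Q$-span of the entries of $A$ and $\alpha A$, and extend $1,\alpha$ to a basis of $G$. Let $\Psi$ be the set of $\Q$-linear maps $\varphi\colon G\to\C$ with
\begin{equation*}
\varphi(1)=\log s,\qquad\varphi(\alpha)=\pi\sqrt{-1}+\log(1+s)\qquad\text{for some $s$ with }\operatorname{Re}s>0,
\end{equation*}
using principal logarithms. The values on the other basis elements are free. So $\Psi$ is a connected complex manifold. The functions $1$, $\log s$, $\log(1+s)$ and the free values are linearly independent. Hence $\varphi(v)$ is non-constant on $\Psi$ for every non-zero $v\in G$.

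For $(\varphi_1,\ldots,\varphi_a)\in\Psi^a$ define $\chi(v)=\exp\sum_i\varphi_i(v_i)$ on $G^a$. If $A_x$ is the $i$-th unit vector, then $z_x=1+s_i-(1+s_i)=0$, and $f_x=s_i-\alpha(1+s_i)$ is not identically zero.

Now let $x\notin K$ and $v=A_x$, say with $v_1v_2\neq0$. Then
\begin{equation*}
z_x=1+c\,e^{\varphi_1(v_1)}+c'e^{\varphi_1(\alpha v_1)},
\end{equation*}
where $c=\exp\sum_{i\geq2}\varphi_i(v_i)$ and $c'=\exp\sum_{i\geq2}\varphi_i(\alpha v_i)$. The two exponentials in the display are linearly independent functions of $\varphi_1$, because $\varphi_1(\alpha v_1-v_1)$ is non-constant. So at most one pair $(c,c')$ makes $z_x$ vanish for all $\varphi_1$. But $c$ varies with $\varphi_2$, and hence $z_x$ is not identically zero. A generic point of $\Psi^a$ has all the required properties.
\end{proof}

\begin{theorem}\label{thm:ternary}
For every visible factor $A$ we have $\dim(\Mcal_{A\otimes H_m})=\rho_{m+1}-1$. This is the largest dimension attained by any homogeneous hidden factor of rank $m+1$.
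\end{theorem}

\begin{proof}
By Proposition~\ref{prop:upper} it suffices to show $r_{H_m}(\Xcal)\geq\rho_{m+1}$. Choose bases $K_0,\ldots,K_m$ whose union has $\rho_{m+1}$ elements. We use Proposition~\ref{prop:algebraic} with $W=A$ and $B^j=(0,1,\alpha)$. The points of $(\C^*)^{n_j}$ are the homomorphisms $\chi$ on the group in Lemma~\ref{lem:poles}, and the $j$-th block has columns $(f_x/z_x)A_x$.

For $i\in K_j$, let $u^i\in V$ be the vector with value one at $i$ and zero on the rest of $K_j$. The row span of the $j$-th block contains $(z_iu^i_xf_x/z_x)_x$. Let $t_j\in T_j$ tend to the homomorphism that Lemma~\ref{lem:poles} provides for $K_j$. Then this vector tends to a non-zero multiple of the unit vector at $i$. By lower semicontinuity,
\begin{equation*}
r_{H_m}(\Xcal)\geq\dim\big(V+\R^{K_1\cup\cdots\cup K_m}\big)\geq|K_0\cup\cdots\cup K_m|=\rho_{m+1}.\qedhere
\end{equation*}
\end{proof}

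\section{Conclusion}
\label{sec:conclusion}

We determined the extreme values of the dimension of a Kronecker product model as the hidden factor ranges over all matrices of a given rank. The simplex gives the minimum and the cube gives the maximum, whatever the visible factor. The maximum is the rank of a matroid union. Thus, as far as dimension is concerned, larger hidden alphabets and hidden interactions never improve on independent binary units when visible biases may be dropped. When biases are required, they save at most one unit, and $H_m$ realizes every possible saving.

Some questions are not settled here. For an arbitrary visible factor, Theorem~\ref{thm:biases} locates the dimension of $\Mcal_{A\otimes\bar Q_m}$ only within an interval of length less than $a$. The exact value must reflect the defects of two-way tables, as the Appendix shows. We also do not know whether Theorem~\ref{thm:ternary} holds for $\alpha=2$, or whether any homogeneous integer matrix of rank at least two is optimal among homogeneous factors for all $A$. Finally, our lower bounds use the complex geometry of the Jacobian and produce no slicings. They give no lower bound for the tropical models of~\cite{MM}.

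\appendix
\section*{Appendix}
\section{Examples}

\begin{example}\label{ex:tables}
Let $A$ define the independence model for $q_1\times q_2$ tables, so that $a=q_1+q_2-1$. The unnormalized distributions of $\Mcal_{A\otimes\bar Q_1}$ are matrices of rank at most two, and these form a variety of dimension $2a-2$. Each block of $J_{Q_m}$ therefore adds at most $a-2$ to the rank of $A$, and
\begin{equation}\label{eq:tables}
\dim(\Mcal_{A\otimes\bar Q_m})\leq a-1+m(a-2).
\end{equation}
Take $q_1=q_2=2m+1$. Then $a=4m+1$ and $N-1=4m^2+4m$. By the averaging argument in Corollary~\ref{cor:hierarchical}, $\beta=\lceil N/a\rceil=m+1$. The right side of~\eqref{eq:tables} is $4m^2+3m$. So the restricted Boltzmann machine needs $\beta$ units to be full-dimensional. The hidden factors $Q_{m+1}$ and $H_m$, which have the same rank as $\bar Q_m$, both give full-dimensional models. A mixture needs $2m+1=2\beta-1$ components, since it has to reach matrices of full rank.

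This example also shows that the hypothesis $n\geq2k+1$ in Corollary~\ref{cor:interaction} cannot be weakened to $n\geq2k$.
\end{example}

\begin{example}
Corollary~\ref{cor:interaction} does not extend to all choices of unequal alphabets. Let $A$ define the independence model for $2\times2\times q$ tables, with $q\geq6$. The expected dimension of $\Mcal_{A\otimes\bar Q_2}$ is $3q+5$. This model is contained in the corresponding model for $4\times q$ tables, so by~\eqref{eq:tables} its dimension is at most $3q+4$. By Corollary~\ref{cor:hierarchical}, no such exception occurs for $Q_m$.
\end{example}

\end{document}
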